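\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{\bf A Sharp Logarithmic Growth Condition for Global Stabilization of the Viscous Burgers' Equation by Sampled-Data Neumann Boundary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies global stabilization of the viscous Burgers' equation to a constant state when its two boundary values are measured at discrete times and the Neumann controls are held constant in between. Let the same feedback law $g$ be used at both ends, with $g$ odd, nondecreasing and comparable to a linear function near zero. We prove that some bound on the sampling intervals guarantees convergence for all continuous initial data if and only if $L=\limsup_{u\to\infty}g(u)/\log u$ is finite. In that case the convergence is exponential, small delays are tolerated, and the bound can be chosen independently of the viscosity $\nu\in(0,1]$. Without delay, the critical bound for the existence of a bounded absorbing set is exactly $2/L$. A decay estimate that is linear in the maximum norm of the initial data is possible if and only if $g$ is bounded. We also show that the classical cubic and linear laws produce unbounded solutions for every sampling period, whereas the same laws, saturated at any level and sampled fast enough, are globally exponentially stabilizing.
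\end{abstract}

\section{Introduction}

Consider the viscous Burgers' equation on the unit interval, actuated through its boundary derivatives:
\begin{align}
y_t-\nu y_{xx}+yy_x&=0, &&(x,t)\in(0,1)\times(0,\infty),\label{pde}\\
y_x(0,t)=v_0(t),\qquad y_x(1,t)&=v_1(t), &&t\in(0,\infty),\label{bc}\\
y(x,0)&=y_0(x), &&x\in[0,1].\label{ic}
\end{align}
Here $\nu>0$ and $y_0\in C[0,1]$. The task is to drive every solution to a prescribed constant $w_d$, using only the values of $y$ at the two ends.

Linear feedback for this problem was analyzed in \cite{BGS,LMT}. Krstic \cite{Krstic} obtained global stabilization by adding a cubic term, which absorbs the energy that convection carries through the boundary. Global asymptotic and semi-global exponential stability in $H^1$ were proved in \cite{BK}, and a finite element analysis was given in \cite{KP}. With a third, distributed control, Coron and Xiang \cite{CX} used the convective term to achieve global stabilization in small time. All of these controllers act in continuous time.

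Singh and Kundu \cite{SK} asked whether global stabilization by the cubic law survives discretization in time; see also \cite{SK2}. Their $\theta$-scheme is stable in the discrete energy norm for $\theta\ge\frac12$. In that range, however, the control applied during a time step depends on the state at the end of the step. A digital controller does not know that state, and must hold a value computed from an earlier measurement. The only member of the family that does so is $\theta=0$, and for it the step restriction in \cite{SK} involves the maximum norm of the solution. This raises the question treated here. \emph{If the equation is solved exactly and only the feedback is discretized, can one time step serve all initial data?}

For linear parabolic equations, Karafyllis and Krstic \cite{KK} showed that two standard boundary designs remain stabilizing under fast sampling. They also pointed out the difficulty caused by feedback laws that contain boundary traces. An observer-based design with collocated sensing is given in \cite{RDK}. For nonlinear equations there are local results \cite{Liu} and results for globally Lipschitz nonlinearities \cite{KM}. For Burgers' equation itself, the closest work is that of Pan, Wang and Fridman \cite{PWF}, whose delayed sampled-data controllers give regional stabilization. Even for ordinary differential equations, the general theory of fast sampling gives only semi-global conclusions \cite{NTK}. We know of no earlier global result for \eqref{pde}--\eqref{ic} with held controls and a sampling period independent of the data.

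Our results, for laws satisfying the sector condition \eqref{adm} below, are the following.
\begin{itemize}
\item Every law of at most logarithmic growth gives global exponential convergence when the sampling intervals and delays are small enough. How small does not depend on the initial data, and for a fixed law it does not depend on $\nu\in(0,1]$ (Theorem \ref{th:exp}). For fixed $\nu$, any bounded sampling intervals and delays can be accommodated by lowering the gain (Corollary \ref{cor:any}).
\item Every law with $|g(u)|/\log|u|\to\infty$ has unbounded solutions for every sampling period (Theorem \ref{th:div}). This includes the linear and cubic laws.
\item For an odd nondecreasing law used at both ends, logarithmic growth is necessary and sufficient, and we find the exact critical sampling bound for the existence of an absorbing set (Theorem \ref{th:main}).
\end{itemize}

Throughout, $w=y-w_d$ and $w_0=y_0-w_d$, where $w_d\in\mathbb R$. The continuous-time controllers above have the form $v_0=g_0(w(0,t))$, $v_1=-g_1(w(1,t))$. The cubic law of \cite{KP,SK} is
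\begin{equation}\label{cubic}
g_i(u)=\frac1\nu\Big((c_i+w_d)u+\frac{2}{9c_i}u^3\Big),\qquad c_i>0,\quad w_d\ge0,\quad i=0,1.
\end{equation}
We use the following notation.
\begin{itemize}
\item $\norm{\cdot}_\infty$ and $\norm{\cdot}$ are the maximum norm and the $L^2$-norm on $[0,1]$, and $a_+=\max\{a,0\}$.
\item For a given solution $y$, we put $P(t)=\max_xy(x,t)$ and
\[
\cL\psi=\psi_t-\nu\psi_{xx}+y\psi_x,\qquad \cN\psi=\psi_t-\nu\psi_{xx}+\psi\psi_x .
\]
\item $C$ is a positive constant that does not depend on the initial data or on the sampling times.
\end{itemize}

Section 2 describes the closed loop and states the main theorem. Section 3 proves existence and stability, and Section 4 proves the converse statements. Section 5 applies the results to specific laws.

\section{Sampled-Data Feedback.}

Let $\tau>0$. A \emph{$\tau$-schedule} consists of update times $0=t_0<t_1<\cdots$, with $t_n\to\infty$, and measurement times $s_n$ such that
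\[
0\le s_n\le t_n,\qquad t_{n+1}-s_n\le\tau .
\]
Thus the measurement in use is never older than $\tau$. The schedule is \emph{delay-free} if $s_n=t_n$, and \emph{periodic} if $s_n=t_n=n\tau$. The closed loop is \eqref{pde}--\eqref{ic} with
\begin{equation}\label{fb}
v_0(t)=g_0\big(w(0,s_n)\big),\qquad v_1(t)=-g_1\big(w(1,s_n)\big),\qquad t\in(t_n,t_{n+1}].
\end{equation}
The laws $g_0,g_1:\mathbb R\to\mathbb R$ are always assumed \emph{admissible}. This means that $g_i(0)=0$ and that there are numbers $\sigma>0$ and $\kappa(r)<\infty$ such that, for every $r>0$,
\begin{equation}\label{adm}
\sigma\min\{|u|,1\}\le\sgn(u)\,g_i(u)\le\kappa(r)|u|\qquad\text{for }0<|u|\le r .
\end{equation}
Continuity is not required. An odd nondecreasing law is admissible exactly when $g(u)/u$ lies between two positive constants near zero. Define
\[
L^*=\max_{i}\limsup_{|u|\to\infty}\frac{|g_i(u)|}{\log|u|},\qquad
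L_*=\min_{i}\liminf_{|u|\to\infty}\frac{|g_i(u)|}{\log|u|}.
\]
The stability estimate that we seek is
\begin{equation}\label{est}
\norm{w(t)}_\infty\le Ce^{-\alpha t}\big(\norm{w_0}_\infty+\norm{w_0}_\infty^p\big)\qquad\text{for all }t\ge0,\ y_0\in C[0,1],
\end{equation}
where $C,\alpha>0$ and $p\ge1$ are independent of $y_0$ and of the schedule. We call the loop \emph{$\tau$-dissipative} if there is $R$ such that $\limsup_{t\to\infty}\norm{y(t)}_\infty\le R$ for every $y_0$ and every delay-free $\tau$-schedule.

\begin{theorem}\label{th:main}
Let $g_0=g_1=g$ be admissible, odd and nondecreasing, and let
\[
L=\limsup_{u\to\infty}\frac{g(u)}{\log u}\in[0,\infty].
\]
\begin{itemize}
\item[(1)] The following are equivalent.
\begin{itemize}
\item[(a)] $L<\infty$.
\item[(b)] For some $\tau>0$, $\norm{w(t)}_\infty\to0$ for every $y_0$ and every delay-free $\tau$-schedule.
\item[(c)] For some $\tau>0$, estimate \eqref{est} holds for all $\tau$-schedules.
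\end{itemize}
If $L<\infty$, the number $\tau$ in (c) can be chosen independently of $\nu\in(0,1]$.
\item[(2)] The loop is $\tau$-dissipative if $\tau L<2$, and is not $\tau$-dissipative if $\tau L>2$.
\item[(3)] Statement (c) holds with $p=1$ if and only if $g$ is bounded.
\end{itemize}
\end{theorem}

The proof is completed at the end of Section 4.

\begin{remark}
The following heuristic explains the constant $2$; it is not used in the proofs. A solution of large amplitude is governed by its inflow boundary, where $y_t\approx-yy_x$. So $z=\sgn(y)\log|y|$ moves at a rate equal to the control. If $g(u)\sim L\log u$, one period gives $z_{n+1}\approx(1-\tau L)z_n$. The overshoot comes from the outflow end. The control held there is harmless until the flow reverses, and afterwards it amplifies the solution exponentially.
\end{remark}

\subsection{Reflection.}
The function $\tilde y(x,t)=-y(1-x,t)$ solves \eqref{pde}--\eqref{bc} with $v_0$ and $v_1$ interchanged. It solves the closed loop with target $-w_d$ and laws $\tilde g_i(u)=-g_{1-i}(-u)$, which have the same $\sigma,\kappa,L^*,L_*$. Each upper bound below therefore has a corresponding lower bound, which we say follows \emph{by reflection}.

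\section{Existence and Stability.}

The inputs are always piecewise constant. A solution is a function that is continuous for $t\ge0$, is smooth on each set $[0,1]\times(t_n,t_{n+1}]$, and satisfies \eqref{pde}--\eqref{ic}. We begin with two comparison principles. The second uses Kruzhkov's device of doubling the space variable \cite{Kruzhkov}, which spares us from differentiating the solution at the update times.

\begin{lemma}\label{lem:comp}
Let $y$ be a solution on a time interval $[s,T]$.
\begin{itemize}
\item[(1)] Let $\psi(x,t)$ be smooth, with $y\le\psi$ at time $s$. Suppose that at each point where $y>\psi$,
\[
\cL\psi\ge0\ \text{ or }\ \cN\psi\ge0\ \text{ if }0<x<1,\qquad \psi_x\le v_0\ \text{ if }x=0,\qquad \psi_x\ge v_1\ \text{ if }x=1.
\]
Then $y\le\psi$.
\item[(2)] Fix a sign and let $D=\pm(y(x,t)-y(\xi,t))$ for $0\le\xi\le x\le1$. Let $\Phi(x,\xi,t)\ge0$ be smooth, with $D\le\Phi$ at time $s$. Suppose that at each point where $D>\Phi$,
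\[
\mathcal M\Phi:=\Phi_t-\nu\Phi_{xx}-\nu\Phi_{\xi\xi}+y(x,t)\Phi_x+y(\xi,t)\Phi_\xi\ge0,
\]
and also $\Phi_x\ge\pm v_1$ if $x=1$, and $-\Phi_\xi\ge\pm v_0$ if $\xi=0$. Then $D\le\Phi$.
\end{itemize}
The barriers $\psi$ and $\Phi$ may tend uniformly to $+\infty$ as $t\downarrow s$, or as a space variable tends to an endpoint.
\end{lemma}

\begin{proof}
Let $z=y-\psi$ or $z=D-\Phi$. The set $\{z\ge0\}$ is compact and the barrier is smooth on it. Note that $\cL\psi=\cN\psi+z\psi_x$. Hence, where $z>0$, we have $z_t-\nu\Delta z+\mathbf b\cdot\nabla z\le K_0z$ in the interior, for a bounded field $\mathbf b$ and a constant $K_0\geq 0$. On the sides that carry a boundary condition, the outward derivative of $z$ is nonpositive where $z>0$.

Let $\chi=1+(x-\frac12)^2$ in case (1), and $\chi=1+(x-\frac12)^2+(\xi-\frac12)^2$ in case (2). Suppose that $z-\epsilon e^{Kt}\chi$, with $\epsilon>0$, reaches zero for the first time at some point. There $z>0$, so the point is not on the diagonal $x=\xi$. It is not on any other side, because $\chi$ has positive outward derivative. At an interior point, the differential inequality is contradicted if $K$ is large, independently of $\epsilon$. Only the left time derivative is used here, and it exists also at the update times. Let $\epsilon\to0$.
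\end{proof}

Since $\cL$ is linear, part (1) with $\cL$ applies in the same way to $\pm w$, with inputs $\pm v_i$. The next lemma collects four basic bounds. The last is a form of Oleinik's inequality \cite{Oleinik}.

\begin{lemma}\label{lem:bar}
Let $G>0$, and suppose that $|v_0|,|v_1|\le G$ on $(s,t]$.
\begin{itemize}
\item[(1)] If $v_0\ge\lambda>0$ on $(s,t]$, then $P(t)\le P(s)_+e^{-\lambda(t-s)}+2G(1+\nu/\lambda)$.
\item[(2)] If $v_0\ge-\gamma$ on $(s,t]$, where $2\nu\le\gamma\le G$, then $P(t)\le(P(s)_++3G)e^{\gamma(t-s)}$.
\item[(3)] If $G\ge4\nu$, $P(s)\le-Ge^a$ and $t-s\le a/G$, then $P(t)\le0$.
\item[(4)] $P(t)\le y(0,t)+G+2/(t-s)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:comp}. In each case the initial and boundary inequalities are immediate.

(1) Take $\psi=m+\lambda x+Gx^2$ with $m=P(s)_+e^{-\lambda(t-s)}+2\nu G/\lambda$. Then $\psi\le m+2G$ and $\cN\psi\ge m'-2\nu G+\lambda m=0$.

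(2) Take $\psi=m-\gamma x+Gx^2$ with $m=(P(s)_++3G)e^{\gamma(t-s)}-2G$. Then $P(s)_+\le\psi\le m+G$ and $\psi_x\ge-\gamma$. So $\cN\psi\ge\gamma(m+2G)-2\nu G-\gamma(m+G)\ge0$.

(3) Take $\psi=-m-Gx(1-x)$ with $m=Ge^{a-G(t-s)}-G\ge0$. Then $-m-G/4\le\psi\le0$ and $|\psi_x|\le G$. So $\cN\psi\ge G(m+G)-2\nu G-G(m+G/4)\ge0$.

(4) Use the plus sign and $\Phi=G(x-\xi)+(1+x-\xi)/(t-s)$. Where $D>\Phi$,
\[
\mathcal M\Phi=-\frac{1+x-\xi}{(t-s)^2}+D\Big(G+\frac1{t-s}\Big)\ge0 .
\]
Thus $D\le\Phi$, and we set $\xi=0$.
\end{proof}

\subsection{Existence.}

\begin{theorem}\label{th:ex}
For every $y_0\in C[0,1]$ and every schedule, the closed loop has a unique global solution. If two solutions $y,\bar y$ of \eqref{pde}--\eqref{bc} have the same inputs and are bounded by $Y$ in absolute value, then
\begin{equation}\label{L2}
\norm{y(t)-\bar y(t)}\le e^{Kt}\norm{y(0)-\bar y(0)},\qquad K=K(\nu,Y).
\end{equation}
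\end{theorem}

\begin{proof}
It suffices to treat one interval with constant inputs. Subtract $v_0x+\frac12(v_1-v_0)x^2$ from $y$, and write Duhamel's formula with the Neumann heat semigroup on $C[0,1]$. The usual contraction argument in the norm $\sup_t(\norm{u}_\infty+\sqrt t\norm{u_x}_\infty)$ gives a local solution, which is smooth for $t>0$; see \cite[Chapter 7]{Lunardi}. Its existence time depends only on $\nu$, the inputs and $\norm{y_0}_\infty$. Lemma \ref{lem:bar}(2) and reflection exclude blow-up.

For $z=y-\bar y$ and $b=(y+\bar y)/2$, integration by parts gives
\[
\frac12\frac{d}{dt}\norm z^2+\nu\norm{z_x}^2=\int_0^1bzz_x\,dx-\big[bz^2\big]_0^1\le Y\norm z\norm{z_x}+2Y\norm z_\infty^2 .
\]
Since $\norm z_\infty^2\le\norm z^2+2\norm z\norm{z_x}$, Young's and Gronwall's inequalities give \eqref{L2} and uniqueness.
\end{proof}

\subsection{Absorbing Set.}

\begin{theorem}\label{th:diss}
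Suppose that $\tau L^*<1$, or that $\tau L^*<2$ and only delay-free schedules are considered. Then there are $R\ge1$, $C,\alpha>0$ and $p\ge1$ such that, for every $y_0$ and every such $\tau$-schedule,
\begin{equation}\label{diss}
\norm{y(t)}_\infty\le\max\big\{R,\ C(1+\norm{y_0}_\infty)^pe^{-\alpha t}\big\},\qquad t\ge0.
\end{equation}
The constants depend on $\nu$ only through an upper bound for it, and $p=1$ if the laws are bounded. The same $R$ serves for all the laws $\varepsilon g_0,\varepsilon g_1$ with $0<\varepsilon\le1$.
\end{theorem}

\begin{proof}
Put $\vartheta=\ell\tau$ in the first case and $\vartheta=(\ell\tau)^2/4$ in the second, where $\ell>L^*$ is chosen so that $\vartheta<1$. There is $A_1$ such that
\begin{equation}\label{env}
|g_i(u-w_d)|\le\ell\log A-2\qquad\text{whenever }A\ge A_1\text{ and }|u|\le2A .
\end{equation}
Let $T_0=2\tau+1$. We claim that for $R$ large, if $A\ge R$, $T\ge T_0$ and $\norm y_\infty\le A$ on $[T-T_0,T]$, then
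\begin{equation}\label{half}
\norm{y(t)}_\infty\le Ae^{-\sigma(t-T)}+A/4\qquad\text{for all }t\ge T .
\end{equation}

\emph{Step 1: reduction to one holding interval.} By continuity, it suffices to prove \eqref{half} under the extra assumption that $\norm y_\infty\le2A$ on $[T-T_0,t]$. By reflection, it suffices to bound $P(t)$. Put $G=\ell\log A$. Take $R\ge A_1$ so large that $G\ge\max\{4\nu,A_1,|w_d|+1\}$ and $\ell\log G\ge2\nu$. By \eqref{env}, the inputs are bounded by $G-2$ on $(T-\tau-1,t]$. Lemma \ref{lem:bar}(4), on intervals of length one, gives
\begin{equation}\label{ole}
P(s)\le y(0,s)+G,\qquad T-\tau\le s\le t .
\end{equation}
If $v_0\ge\sigma$ on $(T,t]$, then Lemma \ref{lem:bar}(1) gives the claim, because $G=o(A)$. Otherwise, let $(t_n,t_{n+1}]$ be the last holding interval that meets $(T,t]$ and on which $v_0<\sigma$. With $t'=\min\{t_{n+1},t\}$, the same lemma gives
\begin{equation}\label{after}
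P(t)\le P(t')_++2G(1+\nu/\sigma).
\end{equation}
By \eqref{adm}, $w(0,s_n)<1$. Hence $y(0,s_n)\le G$ and, since $s_n\ge T-\tau$, also $P(s_n)\le2G$.

\emph{Step 2: growth during that interval.} In the first case, Lemma \ref{lem:bar}(2) with $\gamma=G$ gives $P(t')\le5Ge^{G\tau}=5GA^{\vartheta}$.

In the delay-free case we use the fact that a very negative sample postpones the growth. Define $a\ge0$ by
\[
Ge^a=\max\{G,\,-y(0,t_n)-G\}.
\]
Then $|y(0,t_n)|\le2Ge^a$. By \eqref{env} with $Ge^a$ in place of $A$,
\[
v_0\ge-\gamma\quad\text{on }(t_n,t'],\qquad \gamma=\min\{G,\ \ell a+\ell\log G\}\ge2\nu .
\]
If $a>0$, then \eqref{ole} gives $P(t_n)\le-Ge^a$, so $P\le0$ up to the time $\min\{t',t_n+a/G\}$ by Lemma \ref{lem:bar}(3). Whether or not $a=0$, Lemma \ref{lem:bar}(2) now gives $P(t')\le5G\exp(\gamma(\tau-a/G)_+)$. Moreover,
\[
\gamma\Big(\tau-\frac aG\Big)_+\le\ell a\Big(\tau-\frac aG\Big)_++\ell\tau\log G\le\frac{\ell\tau^2G}{4}+\ell\tau\log G=\vartheta\log A+\ell\tau\log G .
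\]
In both cases $P(t')\le5G^{1+\ell\tau}A^\vartheta=o(A)$. With \eqref{after}, this proves \eqref{half} for large $R$.

\emph{Step 3: iteration.} Suppose that $\norm y_\infty\le A$ on $[0,s]$, with $A$ large. As long as $\norm y_\infty\le A^2$, the inputs are bounded by $2\ell\log A$. Lemma \ref{lem:bar}(2) and reflection then give
\[
\norm{y(t)}_\infty\le(A+6\ell\log A)A^{1/2}<A^2\qquad\text{for }s\le t\le s+\frac1{4\ell}.
\]
After finitely many such steps, $\norm y_\infty\le C(1+\norm{y_0}_\infty)^p$ on $[0,T_0]$. For bounded laws, Lemma \ref{lem:bar}(2) with a fixed $G$ gives this bound with $p=1$.

By \eqref{half}, a bound $A\ge R$ on $[T-T_0,T]$ implies the bound $5A/4$ for $t\ge T$, and the bound $A/2$ for $t\ge T+\sigma^{-1}\log4$. Repeating this with $\max\{R,A/2\}$ in place of $A$ proves \eqref{diss}.

Finally, for the laws $\varepsilon g_i$ we apply Lemma \ref{lem:bar}(1) with $\varepsilon G$ and $\varepsilon\sigma$ in place of $G$ and $\sigma$. The last term in \eqref{after} does not increase, so $R$ is unchanged.
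\end{proof}

\subsection{Exponential Stability Analysis.}

Let $R$ be as in \eqref{diss}. In this subsection we write
\begin{gather*}
r=2(R+|w_d|),\qquad Y=r+|w_d|,\qquad \kappa=\kappa(r),\qquad k=r/\nu,\qquad c=2^{-7},\\
\rho=\sqrt{\nu\tau},\qquad \omega=\rho+(2\nu+Y)\tau,\qquad d=\rho/c,\qquad \delta=\nu/d .
\end{gather*}
We shall assume one of the two conditions
\[
\text{(A)}\quad\kappa\omega\le c^3\min\{1,\sigma/r\},\qquad\qquad\text{(B)}\quad\kappa e^k\omega\le c .
\]
The first is used for fast sampling, and the second for small gain.

When $\nu$ is small, a shock that reaches the boundary changes the boundary value almost instantly. An old sample can then be far from the current value. The next lemma shows that at $x=0$ such a change can only be downward, and that it requires outflow.

\begin{lemma}\label{lem:reg}
There is $T_1>0$ with the following property. Let $0<M\le r$ and $T_1\le s\le t\le s+\tau$. Suppose that $|w|\le M$ and $|v_0|,|v_1|\le\kappa M$ on $[s-T_1,t]$. Then:
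\begin{itemize}
\item[(1)] $w(0,t)-w(0,s)\le(c+5\kappa\omega)M$.
\item[(2)] $|w(0,t)-w(0,s)|\le(c+5\kappa e^k\omega)M$.
\item[(3)] If also $y\ge-\delta$ on $[0,1]\times[s-T_1,t]$, then $|w(0,t)-w(0,s)|\le(24c+5\kappa\omega/c^2)M$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $G=\kappa M$ and
\[
X(x,t)=\rho\,\frac{\cosh((x-\frac12)/\rho)}{\sinh(1/(2\rho))}+\frac{\omega t}{\tau}.
\]
Since $|X_x|\le1$, $|y|\le Y$ and $\coth z\le1+1/z$, we have for $t\ge0$
\begin{equation}\label{X}
X_x(0,t)=-1,\qquad X_x(1,t)=1,\qquad \cL X\ge0,\qquad 0\le X\le\omega(1+t/\tau).
\end{equation}

(1) and (2). Let $t'$ be the time elapsed since $s-T_1$, and put $\zeta=x-\xi$. In Lemma \ref{lem:comp}(2) take
\[
\Phi=Gf_\pm(\zeta)+2Me^{-\mu t'}H(\zeta),
\]
where
\[
f_+=\zeta,\qquad f_-=\frac{e^k(1-e^{-k\zeta})}k,\qquad H=2-e^{-2k\zeta},\qquad\mu=2\nu k^2e^{-2k}.
\]
Initially $\Phi\ge2M$, and $\Phi_\zeta\ge G$ everywhere. Also
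\[
\mathcal M\Phi=\Phi_t-2\nu\Phi_{\zeta\zeta}+\big(y(x,t)-y(\xi,t)\big)\Phi_\zeta .
\]
The coefficient of $\Phi_\zeta$ is always at least $-2r=-2\nu k$. For the plus sign it is positive where $D>\Phi$. Since $f_-''+kf_-'=0$ and $-2\nu(H''+kH')=4\nu k^2e^{-2k\zeta}\ge\mu H$, we obtain $\mathcal M\Phi\ge0$ where $D>\Phi$. Choose $T_1$ with $4e^{-\mu T_1}\le c$. Then
\[
\pm\big(w(x,s)-w(0,s)\big)\le G_\pm x+cM,\qquad G_+=G,\quad G_-=Ge^k .
\]
By \eqref{X} and Lemma \ref{lem:comp}(1),
\[
\pm\big(w(x,t)-w(0,s)\big)\le cM+G_\pm\big(x+Y(t-s)+2X(x,t-s)\big).
\]
At $x=0$ the right-hand side is at most $cM+5G_\pm\omega$.

(3). Let $S=d^2/(2\nu)=\tau/(2c^2)$, and enlarge $T_1$ so that $T_1\ge S$. Now let $t'\in[0,S]$ be the time elapsed since $s-S$. For either sign take
\[
\Phi=2MZ(x,t')+GX(x,t')+GX(\xi,t'),\qquad Z=1-\frac{t'}S+2\big(1-e^{-2x/d}\big).
\]
Initially $\Phi\ge2M$, and the boundary inequalities follow from \eqref{X} and $Z_x\ge0$. Where $D>\Phi$ we have $Z<1$, hence $e^{-2x/d}>\frac12$. Since $y\ge-\nu/d$, at such points
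\[
\cL Z\ge-\frac{2\nu}{d^2}+\frac{4\nu}{d^2}e^{-2x/d}\ge0,
\]
and so $\mathcal M\Phi\ge0$. At $t'=S$ and $\xi=0$, Lemma \ref{lem:comp}(2) gives
\[
|w(x,s)-w(0,s)|\le8Mx/d+(2+c^{-2})G\omega .
\]
The function $V=\sqrt{x^2+\rho^2}+(\nu/\rho+\delta)(t-s)$ satisfies $V\geq x$, $0\le V_x\le1$, $V_x(0,t)=0$ and $\cL V\ge0$. Therefore
\[
|w(x,t)-w(0,s)|\le8MV/d+(2+c^{-2})G\omega+GX(x,t-s).
\]
At $x=0$ the right-hand side is at most $8M(2c+c^2)+(4+c^{-2})G\omega$, which proves (3).
\end{proof}

\begin{lemma}\label{lem:con}
Assume (A) or (B), and put $T_2=T_1+2\tau$ and $\eta=\min\{\frac12,\frac{\delta}{2r}\}$. There is $T_3>0$ such that the following holds for every $\tau$-schedule. If $0<M\le r$, $T\ge T_2$ and $\norm w_\infty\le(1-\frac\eta2)M$ on $[T-T_2,T]$, then
\[
\norm{w(t)}_\infty\le M\quad\text{for }t\ge T,\qquad
\norm{w(t)}_\infty\le\Big(1-\frac{3\eta}4\Big)M\quad\text{for }t\ge T+T_3 .
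\]
\end{lemma}

\begin{proof}
We work on the maximal time interval after $T$ on which $\norm w_\infty\le M$. From time $T-T_1-\tau$ on, the inputs are bounded by $\kappa M$. So Lemma \ref{lem:reg} and its reflection apply to each $t>T$ in this interval, with $s=s_n$ the measurement time in use. The bounds (1) and (3) of that lemma are at most $M/4$ under (A), and the bounds (1) and (2) are at most $M/4$ under (B). In particular,
\begin{equation}\label{left}
w(0,s_n)\ge w(0,t)-M/4 .
\end{equation}
At $x=1$ we distinguish two cases.

\emph{Case I: (B) holds, or $w_d+M\le\delta$.} The reflection of (2) or of (3) gives $w(1,s_n)\ge w(1,t)-M/4$. Put $\Lambda=0$.

\emph{Case II: (A) holds and $w_d+M>\delta$.} The sample at $x=1$ may now have the wrong sign, but its effect is confined to an outflow layer. Put
\[
\Lambda(x)=2\kappa Md\,e^{-(1-x)/(2d)} .
\]
Then $\Lambda'(1)=\kappa M$. Where $w>(1-\eta)M$ we have $y>\delta-\eta r\ge\delta/2$, so $\cL\Lambda=(y-\delta/2)\Lambda'\ge0$ there. Condition (A) gives $\kappa d\le c^2\min\{1,\sigma/r\}$ and $\kappa rd/\delta=\kappa r\tau/c^2\le c$. Hence $16\kappa d\le\eta$, and
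\begin{equation}\label{Lam}
0\le\Lambda\le\frac{\eta M}8,\qquad \Lambda'(0)\le\frac{\sigma M}{8r},
\end{equation}
where we used $e^{-1/(2d)}\le2d$. Of course, \eqref{Lam} also holds in Case I.

Let $K=(Y+1)/\nu$, and choose $b\in(0,\frac12]$ with $bK\le\sigma/(2r)$. Put $\varphi=\frac32-be^{-Kx}$ and $\beta=\frac23bKe^{-K}$. Then $1\le\varphi\le\frac32$, $\varphi'>0$ and
\[
\cL(e^{-\beta t}\varphi)=e^{-\beta t}\big(-\beta\varphi+bKe^{-Kx}(\nu K+y)\big)\ge0 .
\]
Consider
\[
\psi=(1-\eta)M+\Lambda(x)+\frac{\eta M}2e^{-\beta(t-T)}\varphi(x).
\]
We have $w\le\psi$ at time $T$, and $\cL\psi\ge0$ where $w>\psi$. If $w>\psi$ at $x=0$, then $w(0,t)>M/2$. So \eqref{left}, \eqref{adm} and \eqref{Lam} give
\[
v_0\ge\sigma\min\{M/4,1\}\ge\frac{\sigma M}{4r}\ge\psi_x(0,t).
\]
If $w>\psi$ at $x=1$, then $v_1<0\le\psi_x(1,t)$ in Case I, and $v_1\le\kappa M\le\psi_x(1,t)$ in Case II. Lemma \ref{lem:comp} gives $w\le\psi$. With reflection,
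\[
\norm{w(t)}_\infty\le\Big(1-\frac{7\eta}8+\frac{3\eta}4e^{-\beta(t-T)}\Big)M<M .
\]
The maximal interval is therefore unbounded, and $T_3=\beta^{-1}\log6$ has the required property.
\end{proof}

\begin{theorem}\label{th:exp}
Let $L^*<\infty$ and $\bar\nu>0$. There is $\tau_0>0$, depending only on $g_0,g_1,w_d$ and $\bar\nu$, such that for each $\nu\in(0,\bar\nu]$ estimate \eqref{est} holds for all $\tau_0$-schedules. If the laws are bounded, it holds with $p=1$. The constants $C$ and $\alpha$ may depend on $\nu$.
\end{theorem}

\begin{proof}
We first show that \eqref{diss}, together with (A) or (B), implies \eqref{est} with the same $p$. Repeated use of Lemma \ref{lem:con} gives $\alpha'\in(0,\alpha]$ such that
\begin{equation}\label{loc}
\sup_{[T-T_2,T]}\norm w_\infty\le m\le\frac r2\quad\Longrightarrow\quad\norm{w(t)}_\infty\le Cme^{-\alpha'(t-T)}\ \text{ for }t\ge T .
\end{equation}

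Suppose that $\norm w_\infty\le m\le r/2$ on $[0,s]$, with $m>0$. As long as $\norm w_\infty\le2m$, comparison with $m+2\kappa mX(x,t-s)$ gives $\norm{w(t)}_\infty\le(1+4\kappa\omega)m<2m$ for $t\le s+\tau$. Thus the bound at most doubles in time $\tau$. Consequently there is $r_0>0$ such that $\norm{w_0}_\infty\le r_0$ implies $\norm w_\infty\le C\norm{w_0}_\infty\le r/2$ on $[0,T_2]$. For these data, \eqref{est} follows from \eqref{loc}.

Now let $\norm{w_0}_\infty>r_0$. By \eqref{diss}, $\norm{y(t)}_\infty\le\max\{R,Ae^{-\alpha t}\}$ with $R\le A\le C\norm{w_0}_\infty^p$. Put $T=\alpha^{-1}\log(A/R)$. For $t\le T$ we have $\norm{w(t)}_\infty\le CAe^{-\alpha t}$. For $t\ge T$ we have $\norm{w(t)}_\infty\le r/2$, and so \eqref{loc} gives $\norm{w(t)}_\infty\le Ce^{-\alpha'(t-T)}\le CAe^{-\alpha't}$. This proves \eqref{est}.

It remains to choose $\tau_0$. Fix $\tau_1$ with $\tau_1L^*<1$. Theorem \ref{th:diss} gives a radius $R$ that serves for all $\nu\le\bar\nu$ and all $\tau_1$-schedules, which include the $\tau$-schedules with $\tau\le\tau_1$. This fixes $r$, $Y$ and $\kappa$. Choose $\tau_0\le\tau_1$ such that
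\[
\kappa\big(\sqrt{\bar\nu\tau_0}+(2\bar\nu+Y)\tau_0\big)\le c^3\min\{1,\sigma/r\}.
\]
Then (A) holds with $\tau=\tau_0$ for every $\nu\le\bar\nu$.
\end{proof}

\begin{corollary}\label{cor:any}
Let $\tau>0$, $\nu>0$ and $w_d$ be given.
\begin{itemize}
\item[(1)] If $L^*<\infty$, then for every sufficiently small $\varepsilon>0$ the laws $\varepsilon g_0,\varepsilon g_1$ satisfy \eqref{est} for all $\tau$-schedules, with $p=1$ if they are bounded.
\item[(2)] If $0<L<2/\tau$, there is a continuous, odd, nondecreasing admissible law $g$ with $g(u)/\log u\to L$ such that \eqref{est} holds for $g_0=g_1=g$ and all delay-free $\tau$-schedules.
\end{itemize}
\end{corollary}

\begin{proof}
(1) After a first rescaling we may assume $\tau L^*<1$. The radius $R$ does not depend on $\varepsilon$, while $\kappa$ is replaced by $\varepsilon\kappa$. So (B) holds for small $\varepsilon$, and the first part of the preceding proof applies.

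(2) Let $g^0=L\arsinh$. Let $R$ be the radius given by Theorem \ref{th:diss} for the laws $\varepsilon g^0$, and fix $\varepsilon\le1$ so that $\varepsilon g^0$ satisfies (B). Consider $g(u)=\chi(|u|)g^0(u)$, where $\chi$ is continuous and nondecreasing, $\chi\ge\varepsilon$ and $\chi(\infty)=1$. The proof of Theorem \ref{th:diss} uses the law only through $\sigma$ and \eqref{env}. Hence \eqref{diss} holds for $g$ with a radius $R'$ that is independent of $\chi$.

Choose $\chi=\varepsilon$ on $[0,\max\{r,R'+|w_d|\}]$. Once $\norm y_\infty\le R'$ holds permanently, the solution solves the loop with law $\varepsilon g^0$ from the next update on. After a further bounded time it satisfies $\norm y_\infty\le R$. So \eqref{diss} holds for $g$ with radius $R$. Since $g$ also satisfies (B), \eqref{est} follows.
\end{proof}

\section{Instability Analysis.}

We use two explicit barriers. The first is the viscous shock with speed $V$ and amplitude $B>0$,
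\begin{equation}\label{wave}
U(x,t)=V-B\tanh\frac{B\big(x-2-V(t-s)\big)}{2\nu},
\end{equation}
which is centered at $x=2$ at time $s$. It satisfies $\cN U=0$ and $-B^2/(2\nu)\le U_x<0$. The second is $\psi=-me^{\gamma(t-s)}-\gamma x$, for which $\cN\psi=\gamma^2x\ge0$. It shows that, as long as $v_0\ge0$ and $v_1\le-\gamma<0$,
\begin{equation}\label{grow}
y(x,s)\le-m-\gamma x\ \text{ on }[0,1]\quad\Longrightarrow\quad y(x,t)\le-me^{\gamma(t-s)}\ \text{ for }t\ge s .
\end{equation}

The next lemma describes the reversal of the flow during one holding interval. Barriers that become infinite at a boundary or at the initial time are familiar from the controllability theory of Burgers' equation; see \cite{Coron}. They allow us to dispense with any upper bound on the size of the inputs.

\begin{lemma}\label{lem:rev}
Let $\ell,h>0$, $t_*=1/\ell+3h$ and $\tau\ge t_*+h$. There is $\gamma_0=\gamma_0(\nu,h)$ with the following property. Suppose that $A>1$, $\gamma\ge\gamma_0$, the inputs are constant on $(0,\tau]$, and
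\[
y(x,0)\le A+\frac{2\nu}{1-x},\qquad v_0\ge\ell\log A+2\nu,\qquad v_1\le-\gamma .
\]
Then
\begin{align}
y(x,t)&\le-e^{\gamma(t-t_*)}, &&0\le x\le1,\ \ t_*\le t\le\tau,\label{rev1}\\
y(x,\tau)&\ge y(1,\tau)-\frac2h-\frac{2\nu}x, &&0<x\le1.\label{rev2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: decay.} Put $\lambda=\ell\log A$ and $b=2\nu/(1-x)$, so that $bb'=\nu b''$. The function $\psi=Ae^{-\lambda t}+\lambda x+b$ has $\psi_x(0,t)=\lambda+2\nu\le v_0$ and
\[
\cN\psi=\lambda^2x+\lambda b+(Ae^{-\lambda t}+\lambda x)b'\ge0 .
\]
Hence $y(0,t)\le1+2\nu$ for $t\ge1/\ell$. Next compare $y$ with $1+2\nu+(1+x)/(t-1/\ell)$. This barrier satisfies $\cN\psi\ge0$, exceeds $y$ at $x=0$, and has positive slope at $x=1$. At time $1/\ell+h$ we obtain $y\le K:=1+2\nu+2/h$.

\emph{Step 2: a shock enters from the right.} Choose $B$ with $B\tanh(B/(2\nu))\ge K+3/h$, and let
\[
\gamma_0=\max\{B^2/(2\nu),\,1/h,\,1\}.
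\]
Use \eqref{wave} with $V=-3/h$ and $s=1/\ell+h$. Then $U(\cdot,s)\ge K$ on $[0,1]$, and $v_1\le U_x\le v_0$. At time $s+h=t_*-h$ the center of the shock is at $x=-1$. Therefore $y(\cdot,t_*-h)\le-3/h$.

\emph{Step 3: growth.} The function $-(1+x)/(t_*-t)$ solves \eqref{pde} and lies above $y$ at time $t_*-h$. Its slope lies in $[-\gamma,0]$ until time $t_*-1/\gamma$. So at that time $y\le-\gamma-\gamma x$, and \eqref{grow} gives \eqref{rev1}.

\emph{Step 4: the final profile.} On $[t_*,\tau]$ apply Lemma \ref{lem:comp}(2) with the plus sign and
\[
\Phi=\frac{1+x-\xi}{t-t_*}+\frac{2\nu}\xi .
\]
Here $\Phi_x>0>v_1$. Since $y\le0$, we have $-y(\xi,t)\ge D$. Hence, where $D>\Phi$,
\[
\mathcal M\Phi=\frac1{t-t_*}\Big(D-\frac{1+x-\xi}{t-t_*}\Big)+\frac{2\nu}{\xi^2}\Big(-y(\xi,t)-\frac{2\nu}\xi\Big)\ge0 .
\]
Thus $D\le\Phi$. Taking $x=1$ and $t=\tau$ gives \eqref{rev2}.
\end{proof}

\begin{theorem}\label{th:div}
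Let $\tau L_*>2$, and use the periodic schedule. There are $q>1$ and $a_*>1$ such that, if $a\ge a_*$ and $a\le y_0(x)\le y_0(0)+1$ on $[0,1]$, then
\[
(-1)^ny(x,n\tau)\ge a^{q^n}\qquad\text{for all }x\in[0,1]\text{ and }n\ge0 .
\]
In particular, every sufficiently large constant initial state gives an unbounded solution.
\end{theorem}

\begin{proof}
Choose $\ell\in(2/\tau,L_*)$, and then $h\le\min\{1,1/\ell\}$ so small that
\begin{equation}\label{q}
q:=\ell(\tau-t_*)=\ell\tau-1-3\ell h>1 .
\end{equation}
Then $\tau-t_*>1/\ell\ge h$. Let $\mathcal S(a)$ be the set of $f\in C[0,1]$ such that
\[
a\le f(x)\le f(0)+\frac2h+\frac{2\nu}{1-x},\qquad0\le x<1 .
\]
The given data belong to $\mathcal S(a)$. Take any $y_0\in\mathcal S(a)$ and put $A=y_0(0)+2/h$. Since $\ell<L_*$, for all large $a$ the first inputs satisfy $v_0\ge\ell\log A+2\nu$ and $v_1\le-\ell\log a$. Lemma \ref{lem:rev} with $\gamma=\ell\log a$ shows that the reflected profile $-y(1-x,\tau)$ belongs to $\mathcal S(a^q)$. We choose $a_*$ large enough for both the loop and its reflection, and conclude by induction.
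\end{proof}

For a monotone law, the upper growth rate already rules out an absorbing set.

\begin{theorem}\label{th:nondiss}
Let $g$ and $L$ be as in Theorem \ref{th:main}. If $\tau L>2$, the loop is not $\tau$-dissipative.
\end{theorem}

\begin{proof}
By Theorem \ref{th:div} we may assume $L_*\le2/\tau$. Fix $\ell$ and $\ell'$ with $2/\tau<\ell<\ell'<\min\{L,2\ell\}$. Choose $h\le\min\{1,1/\ell\}$ so small that \eqref{q} holds and $t_*<2/\ell'$.

\emph{Step 1: a range on which $g$ is logarithmic.} There are arbitrarily large $A$ such that
\begin{equation}\label{win}
\ell'\log A\le g(u)\le G:=\ell'\log(100A)\qquad\text{for }A<u\le100A .
\end{equation}
Indeed, choose large $u_1<u_2$ with $g(u_1)\ge\ell'\log u_1$ and $g(u_2)\le\ell\log u_2$. Let $A$ be the supremum of those $u\in[u_1,u_2]$ for which $g(u)\ge\ell'\log u$. By monotonicity, $g(u_2)\ge g(A)\ge\ell'\log A$. Hence $u_2\ge A^{\ell'/\ell}\ge100A$, and \eqref{win} follows.

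\emph{Step 2: choice of the next sampling time.} Take such an $A$, sufficiently large, and suppose that $2A\le y_0\le50A$. The first inputs satisfy $\ell'\log A\le v_0\le G$ and $\ell'\log A\le -v_1\le G$. Hold them provisionally on $(0,\tau]$. Lemma \ref{lem:rev} applies with $50A$ in place of $A$ and with $\gamma=\ell\log A$. So $y\le0$ on $[t_*,\tau]$, and $y(\cdot,\tau)\le-A^q<-50A$.

Put $Q(t)=-\min_xy(x,t)$, and let $t_1<\tau$ be the first time at which $Q=50A$. We use Lemma \ref{lem:bar} in its reflected form. By part (3), $Q\le0$ until time $G^{-1}\log(2A/G)$. Part (2) then gives
\[
t_1\ge\frac1G\Big(\log\frac{2A}G+\log\frac{50A}{3G}\Big).
\]
The right-hand side tends to $2/\ell'$ as $A\to\infty$. Hence $J=[t_1-1/(2G),t_1]$ is contained in $[t_*,\tau]$.

\emph{Step 3: the state at that time.} For $t\in J$, part (2) gives $Q(t)\ge50e^{-1/2}A-3G\ge30A-3G$. Part (4) then gives $y(1,t)\le-29A$. On $J$ we compare $y$ with the shock \eqref{wave}, taking $V=-14A$, $B=15A$ and $s=t_1-1/(2G)$. We have $U\ge0\ge y$ at time $s$, $U>-29A\ge y$ at $x=1$, and $U_x<0<v_0$ at $x=0$. At time $t_1$ the center is at $2-7A/G<0$, so $y(\cdot,t_1)\le-14A$. In particular,
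\[
2A\le-y(1-x,t_1)\le50A,\qquad0\le x\le1 .
\]
Take the next sample at $t_1$, reflect, and repeat. Since $g$ is odd, reflection does not change the law. This produces a delay-free schedule with $t_*\le t_{n+1}-t_n\le\tau$ and a solution with $\norm{y(t_n)}_\infty=50A$ for all $n\ge1$. As $A$ can be arbitrarily large, the loop is not $\tau$-dissipative.
\end{proof}

The last lemma shows that a superlinear term in \eqref{est} cannot be avoided for unbounded laws.

\begin{lemma}\label{lem:over}
Let $g$ be as in Theorem \ref{th:main}, and suppose that it is unbounded. Then for every $\tau>0$ and the periodic schedule,
\[
\sup_{w_0\ne0}\frac{\norm{w(\tau)}_\infty}{\norm{w_0}_\infty}=\infty .
\]
\end{lemma}

\begin{proof}
Fix $\gamma>0$, and let $A$ be so large that $g(A)\ge\gamma$. Choose continuous functions $w_0^j$ with $|w_0^j|\le A$, $w_0^j(0)=0$, $w_0^j(1)=A$, and $w_0^j\to-A$ in $L^2$. All of them produce the inputs $v_0=0$ and $v_1=-g(A)$ on $(0,\tau]$. The solutions are uniformly bounded there by Lemma \ref{lem:bar}(2) and reflection. By \eqref{L2}, at time $\tau$ they converge in $L^2$ to the solution $\bar y$ with these inputs and the constant initial value $w_d-A$. By \eqref{grow},
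\[
\bar y(\cdot,\tau)\le-(A-w_d-\gamma)e^{\gamma\tau}.
\]
Letting $j\to\infty$ and then $A\to\infty$ shows that the supremum is at least $e^{\gamma\tau}$. Since $\gamma$ is arbitrary, it is infinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Here $L^*=L$. Part (2) follows from Theorems \ref{th:diss} and \ref{th:nondiss}. In part (1), Theorem \ref{th:exp} shows that (a) implies (c), with $\tau$ independent of $\nu\in(0,1]$. Clearly (c) implies (b). If (b) holds, the loop is $\tau$-dissipative, so $\tau L\le2$ and (a) holds. Part (3) follows from Theorem \ref{th:exp} and Lemma \ref{lem:over}.
\end{proof}

\section{Examples.}

\begin{example}
The cubic law \eqref{cubic} has $L_*=\infty$, and so does every linear law $g_i(u)=k_iu$ with $k_i>0$. By Theorem \ref{th:div}, their sample-and-hold implementations have unbounded solutions for every period, every viscosity and every choice of the gains. So when these laws are held, a restriction of the time step that depends on the amplitude is unavoidable, even if the equation is solved exactly. This does not conflict with the energy stability of the implicit schemes in \cite{SK}, where the control depends on the new time level.
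\end{example}

\begin{example}
Fix any $v_{\max}>0$, and replace the cubic or linear law by
\[
\hat g_i(u)=\max\big\{-v_{\max},\ \min\{g_i(u),v_{\max}\}\big\}.
\]
The new law is admissible and bounded. By Theorem \ref{th:diss} the loop has an absorbing set for every $\tau$. By Theorem \ref{th:exp}, for small $\tau$ and all $\tau$-schedules,
\[
\norm{w(t)}_\infty\le Ce^{-\alpha t}\norm{w_0}_\infty\qquad\text{for all }y_0\in C[0,1].
\]
Thus controls of arbitrarily small amplitude give global exponential stability. The same is true if $|\hat g_i|$ is rounded down to an integer power of $2$, because this quantization preserves admissibility. For the law \eqref{cubic}, which contains the factor $1/\nu$, our bound on $\tau$ depends on $\nu$ through $\kappa$.
\end{example}

\begin{example}
Let $g_0=g_1=L\arsinh$ with $L>0$, and sample periodically. If $\tau<2/L$, all solutions enter a fixed ball. If $\tau>2/L$, there are solutions that grow doubly exponentially. The number $2$ is also the threshold for the existence of a stabilizing law with a prescribed growth rate. Among odd admissible laws with $g(u)\sim L\log u$, some law is globally stabilizing when $\tau L<2$ (Corollary \ref{cor:any}), and none is when $\tau L>2$ (Theorem \ref{th:div}).
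\end{example}

\medskip
\noindent\textbf{Concluding Remarks:} In continuous time, the energy method leads to Neumann feedback that grows superlinearly. Sampling imposes the opposite requirement. Among odd nondecreasing admissible laws, global stabilization with a sampling bound independent of the data is possible exactly for logarithmic or slower growth, and saturation repairs the classical laws.

Several questions remain open. We have not decided the critical case $\tau L=2$, and with delays we proved only that $\tau L<1$ suffices for an absorbing set. For a given law, the bound $\tau_0$ for convergence is not claimed to be optimal. It would also be useful to find a spatial discretization that inherits these results uniformly in the mesh size.

\end{document}
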